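# Exchangeable Maximizers of the Information Divergence from Binary Interaction Models of Order n − 2

Claude

*Autonomous unpublished manuscript*

For every $n\ge2$, all global maximizers of the information divergence from the hierarchical model of $n$ binary variables with all interactions of order at most $n-2$ are found. Each becomes exchangeable after the values of some variables are relabelled. The maximum has a closed form and equals $\ln2+4C/(\pi n)+o(1/n)$, where $C$ is Catalan's constant.

This gives an infinite family of positive instances in the problem of J. Juríček on the existence of exchangeable maximizers [9]. It also extends the solution of J. Rauh for $n=4$ [14] to all $n$.

On the negative side, the pair interaction model of $n$ variables with $d$ values each is shown to have an exchangeable maximizer if and only if $n\le3$ or $(n,d)=(4,2)$.

*Key words and phrases.* Information divergence, exponential family, hierarchical model, exchangeability, Rademacher sum, orthogonal array

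## 1. Introduction

Let $n,d\ge2$ and $X=A^n$, where $A$ is a set of $d$ elements. For $0\le k\le n$, the *$k$-interaction model* $\mathscr F=\mathscr F_{n,d,k}$ consists of the positive probability measures (pm's) on $X$ whose logarithms are sums of functions of at most $k$ coordinates. The *information divergence* of a pm $P$ from this exponential family is

$$D(P\|\mathscr F)=\inf_{Q\in\mathscr F}\sum_{x\in X}P(x)\ln\frac{P(x)}{Q(x)},$$

with $0\ln0=0$. Among the pm's with the same $k$-dimensional marginals as $P$, exactly one has the largest Shannon entropy $H$. It is the *projection* $P^{\mathscr F}$ of $P$, and by [7], see also [14, Theorem A],

$$D(P\|\mathscr F)=H(P^{\mathscr F})-H(P).\tag{1}$$

A *maximizer* always means a global maximizer of $D(\cdot\|\mathscr F)$ over all pm's on $X$. A pm is *exchangeable* if it is invariant under all permutations of the coordinates.

The maximization problem is due to Ay [3]. For $k=1$ it was solved by Ay and Knauf [4]. Juríček [9] observed that one of their maximizers is exchangeable, and deduced that the maximal divergence from the multinomial family is $(n-1)\ln d$. Alexandr and Hoşten [1] extended his argument to products of multinomial families. As the value $(n-1)\ln d$ is exact, what can be improved is the scope of the argument. Accordingly, [9, Section 5] asks which symmetrical families, and in particular which hierarchical models, have an exchangeable maximizer.

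For $k<n$ the maximum is at least $\ln2$ [14] and at most $(n-k)\ln d$. Matúš [11] related the attainment of such upper bounds to representations of matroids by partitions. For $d=2$ and $k=n-2$, the upper bound is already missed at $n=4$. Rauh [14] solved that case by a computer-aided analysis of sign vectors. No case $n\ge5$ appears to have been solved before.

### 1.1 Formulation of the main results

For $d=2$ take $A=\{-1,1\}$. Let $m$ be the odd one of the numbers $n$, $n+1$, and put

$$s(x)=x_1+\dots+x_n+m-n,\qquad Z=\tfrac12\sum_{x\in X}|s(x)|,$$

$$\Delta_m=\frac{2}{m\binom{m-1}{(m-1)/2}}\sum_{r=1,3,\dots,m}(-1)^{(r+1)/2}\binom{m}{(m+r)/2}\,r\ln r .$$

The function $s$ takes only odd values.

**Theorem 1.1 (Maximizers for order $n-2$)** *Let $n\ge2$ and $\mathscr F=\mathscr F_{n,2,n-2}$.*

(i) *The maximum of $D(\cdot\|\mathscr F)$ equals $\ln(1+e^{\Delta_m})$.*

(ii) *It is attained at the exchangeable pm*

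$$P^*(x)=\begin{cases}|s(x)|/Z,&|s(x)|\equiv3\pmod4,\\0,&|s(x)|\equiv1\pmod 4.\end{cases}$$

*The projection of $P^*$ is proportional to the function that equals $|s|$ on the support of $P^*$ and $e^{\Delta_m}|s|$ elsewhere.*

(iii) *The maximizers are exactly the pm's $x\mapsto P^*(\sigma_1x_1,\dots,\sigma_nx_n)$, $\sigma\in\{-1,1\}^n$. There are $2^{m-1}$ of them. Exactly one is exchangeable for odd $n$, and exactly two for even $n$.*

(iv) *As $n\to\infty$, the maximum is $\ln2+\frac{4C}{\pi n}+o(1/n)$, where $C=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$.*

**Remark 1.2** For $n=3$ this is the case $(n,d)=(3,2)$ of [4] and [9]. For $n\ge4$ the projection of a maximizer is not uniform, in contrast to the situation in those papers. For $n\ge6$ the maximizers are not even uniform on their supports.

**Theorem 1.3 (Pair interactions)** *Let $n,d\ge2$. The model $\mathscr F_{n,d,2}$ has an exchangeable maximizer if and only if $n\le3$ or $(n,d)=(4,2)$.*

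Hence, as a statement for all $n$, the existence of exchangeable maximizers in Theorem 1.1 extends neither to a larger alphabet nor to an order $n-j$ with $j\ge3$.

**Corollary 1.4** *Fix $d\ge2$ and $j\ge1$. The model $\mathscr F_{n,d,n-j}$ has an exchangeable maximizer for every $n>j$ if and only if $j=1$ or $d=j=2$.*

The main new tool is a sharp inequality for sums of random signs, Theorem 2.4. Theorem 1.1 is derived from it in Section 3. Theorem 1.3 and Corollary 1.4 are proved in Section 4.

## 2. Preliminaries

Write $h(c)=-c\ln c-(1-c)\ln(1-c)$, and let $\chi(x)$ be the product of the coordinates of a sign vector $x$ of any length.

### 2.1 Reduction to the kernel

Let $k<n$ and $\mathscr F=\mathscr F_{n,d,k}$. Denote by $\mathscr N$ the set of nonzero real functions on $X$ whose $k$-dimensional marginals all vanish. For $u\in\mathscr N$ let $u^+,u^-$ be the positive and negative parts of $u$, normalized to pm's, and put

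$$\overline D(u)=H(u^-)-H(u^+)=\frac{2\sum_xu(x)\ln|u(x)|}{\sum_x|u(x)|}.\tag{2}$$

The following reduction is due to Rauh [14, Theorem 3], see also [12]. A short proof is included.

**Lemma 2.1**

(a) *If $P\ne P^{\mathscr F}$ and $u=P-P^{\mathscr F}$, then $D(P\|\mathscr F)\le\ln(1+e^{\overline D(u)})$.*

(b) *Let $\Delta=\max_{\mathscr N}\overline D$. Then $\max D(\cdot\|\mathscr F)=\ln(1+e^\Delta)$. The maximizers are the pm's $u^+$ with $\overline D(u)=\Delta$, and such a $u^+$ projects to $(u^++e^\Delta u^-)/(1+e^\Delta)$.*

*Proof.* In (a), write $P=(1-c)R+cu^+$ and $P^{\mathscr F}=(1-c)R+cu^-$ with a pm $R$ and $0<c\le1$. The entropy of a mixture with weights $1-c,c$ exceeds the weighted mean of the two entropies by an amount between $0$ and $h(c)$. Therefore

$$H(P^{\mathscr F})-H(P)\le c\,\overline D(u)+h(c)\le\ln(1+e^{\overline D(u)}).$$

Equality on the right requires $c=c(u):=e^{\overline D(u)}/(1+e^{\overline D(u)})<1$. Equality on the left then requires $R=u^+$ by strict concavity of $H$, so $P=u^+$.

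Conversely, for any $u\in\mathscr N$ the pm $(1-c(u))u^++c(u)u^-$ has the same $k$-dimensional marginals as $u^+$. Its entropy is $H(u^+)+\ln(1+e^{\overline D(u)})$. Together with (1) this gives (b). □

### 2.2 Two lemmas on binomial coefficients

For $M\ge1$ let $\beta_M=\binom{M-1}{\lfloor(M-1)/2\rfloor}$. Binomial coefficients outside their usual range are zero. Pascal's rule and the identity $(2j-M)\binom Mj=M\big[\binom{M-1}{j-1}-\binom{M-1}{j}\big]$ give, by telescoping,

$$\sum_{j\ge\lceil M/2\rceil}(-1)^{j-\lceil M/2\rceil}\binom Mj=\beta_M,\qquad\sum_{j>M/2}(2j-M)\binom Mj=M\beta_M.\tag{3}$$

The first lemma is a known bound on the Euler characteristic of a simplicial complex, cf. [5], and [2] for threshold functions.

**Lemma 2.2** *If $U\subseteq\{-1,1\}^M$ is closed under increasing coordinates, then $\big|\sum_{x\in U}\chi(x)\big|\le\beta_M$.*

*Proof.* Fix $i$ and remove from $U$ all pairs of points that differ only in the coordinate $i$. This changes neither $\sum_U\chi$ nor $\sum_Ux_i$, and all remaining points have $x_i=1$. Thus $|\sum_U\chi|\le\sum_Ux_i$. Average over $i$ and apply the second identity of (3). □

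The second lemma represents a sampled Poisson kernel as a positive combination of the rows of Pascal's triangle.

**Lemma 2.3** *For $0<\tau<1$ and $y>0$ there are numbers $c_N=c_N(\tau,y)>0$ such that*

$$\frac{y}{(2\ell+\tau)^2+y^2}=\sum_{N=0}^\infty c_N\binom{N}{\lceil N/2\rceil+\ell}\qquad\text{for all }\ell\in\mathbb Z.$$

*Proof.* Let $\zeta=(\tau+iy)/2$. For $N\ge-1$ consider the entire function

$$b_N(z)=\frac1{\Gamma(\lceil N/2\rceil+1+z)\,\Gamma(\lfloor N/2\rfloor+1-z)},$$

whose zeros are real. For an integer $\ell$ and $N\ge0$,

$$b_{-1}(\ell)=0,\qquad b_N(\ell)=\frac1{N!}\binom N{\lceil N/2\rceil+\ell},\qquad b_{N-1}(z)=\big(\lceil N/2\rceil-(-1)^Nz\big)\,b_N(z).$$

Hence the ratios $\rho_N=b_N(\ell)/b_N(-\zeta)$ satisfy $\rho_{-1}=0$ and

$$\rho_N-\rho_{N-1}=(-1)^N(\ell+\zeta)\,\frac{b_N(\ell)}{b_{N-1}(-\zeta)}.$$

Moreover $\rho_N\to1$, because $\Gamma(r+z)\sim\Gamma(r)r^z$ as $r\to\infty$. Summation over $N$ yields

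$$\frac1{\ell+\zeta}=\sum_{N=0}^\infty g_N\,b_N(\ell),\qquad g_N=(-1)^N\,\Gamma\big(p_N+\tfrac{iy}2\big)\,\Gamma\big(q_N-\tfrac{iy}2\big),\tag{4}$$

where $p_N=\lceil N/2\rceil+\tau/2$ and $q_N=\lfloor N/2\rfloor+1-\tau/2$.

For $p>0$ let $\theta(p)=\operatorname{Im}\ln\Gamma(p+iy/2)$, with the standard branch in the right half-plane. Then

$$\theta'(p)=\sum_{r\ge0}\frac{y/2}{(p+r)^2+y^2/4}>0,\qquad\theta(p+1)-\theta(p)=\arg\big(p+\tfrac{iy}2\big)<\frac\pi2 .$$

The number $(-1)^Ng_N$ has argument $\theta(p_N)-\theta(q_N)$. For even $N$, one has $q_N-p_N=1-\tau$, so the argument lies in $(-\pi/2,0)$. For odd $N$, one has $p_N-q_N=\tau$, so it lies in $(0,\pi/2)$. In both cases $\operatorname{Im}g_N<0$. The imaginary part of (4) is the assertion, with $c_N=-\operatorname{Im}g_N/(2\cdot N!)$. □

### 2.3 An inequality for sums of random signs

Let $m\ge3$ be odd, let $\varepsilon=(-1)^{(m-1)/2}$, and let $\mathsf E$ denote the average over $x\in\{-1,1\}^m$. For real $t,a_1,\dots,a_m$ put

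$$S=t+a_1x_1+\dots+a_mx_m,\qquad S^*=x_1+\dots+x_m.$$

Counting the negative coordinates of $x$ shows that

$$\varepsilon\chi(x)=(-1)^{(S^*-1)/2}.\tag{5}$$

**Theorem 2.4** *Let $m\ge3$ be odd, $\sum_i|a_i|=m$ and $y>0$. Then*

$$\big|\mathsf E[\chi\arctan(S/y)]\big|\le\varepsilon\,\mathsf E[\chi\arctan(S^*/y)],$$

*with equality if and only if $t=0$ and $|a_1|=\dots=|a_m|=1$.*

*Proof.* Replacing $x_i$ by $-x_i$ only changes the sign of $\chi$, so assume that all $a_i\ge0$. Define

$$V_S(\lambda)=\varepsilon\,\mathsf E\big[\chi\,\mathbf 1\{S>\lambda\}\big].$$

Since $\mathsf E\chi=0$, this step function has bounded support, and $\varepsilon\mathsf E[\chi F(S)]=\int V_SF'$ for every continuously differentiable $F$. By independence, $\mathsf E[\chi e^{i\xi S}]=i^me^{it\xi}\prod_j\sin(a_j\xi)$. Consequently

$$\xi\int V_S(\lambda)\cos(\xi\lambda)\,d\lambda=\varepsilon\,\mathsf E[\chi\sin(\xi S)]=\cos(t\xi)\prod_{j=1}^m\sin(a_j\xi).\tag{6}$$

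The derivative of $\arctan(\lambda/y)$ is split by the elementary identity

$$\cosh\Big(\frac{\pi y}2\Big)\frac y{\lambda^2+y^2}=\int_0^{\pi/2}\sinh\big((\tfrac\pi2-\xi)y\big)\cos(\xi\lambda)\,d\xi+\frac{y\cos(\pi\lambda/2)}{\lambda^2+y^2}.$$

Splittings of this kind are familiar from best $L^1$ approximation by functions of exponential type, cf. [6], [10]. Integration against $V_S$ gives

$$\cosh(\pi y/2)\,\varepsilon\,\mathsf E[\chi\arctan(S/y)]=I(S)+J(S),$$

where

$$I(S)=\int_0^{\pi/2}\frac{\sinh((\frac\pi2-\xi)y)}{\xi}\cos(t\xi)\prod_j\sin(a_j\xi)\,d\xi,\qquad J(S)=\int V_S(\lambda)\frac{y\cos(\pi\lambda/2)}{\lambda^2+y^2}\,d\lambda .$$

It suffices to show that $|I(S)|<I(S^*)$ for $S\ne S^*$, and that $|J(S)|\le J(S^*)$.

*The term $I$.* The function $g(v)=\sin\min(v,\pi/2)$ is concave on $[0,\infty)$ and dominates $|\sin v|$. For $0<\xi\le\pi/2$, the inequality of arithmetic and geometric means and Jensen's inequality give

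$$\Big|\cos(t\xi)\prod_j\sin(a_j\xi)\Big|\le|\cos(t\xi)|\Big(\frac1m\sum_jg(a_j\xi)\Big)^m\le\sin^m\xi .$$

If $S\ne S^*$, then for all small $\xi>0$ either $|\cos(t\xi)|<1$ or the numbers $g(a_j\xi)$ are not all equal. The resulting inequality is then strict, so $|I(S)|<I(S^*)$.

*The term $J$.* Let $S'=S-2t$. As $m$ is odd and $\mathsf E\chi=0$, the substitution $x\mapsto-x$ shows that $V_S(-\lambda)=V_{S'}(\lambda)$ for all but finitely many $\lambda$. Every non-integer $\lambda$ is uniquely of the form $\pm(2\ell+\tau)$ with $\ell\in\mathbb Z$ and $0<\tau<1$. Hence, by Lemma 2.3,

$$J(S)=\int_0^1\cos\frac{\pi\tau}2\sum_{N\ge0}c_N(\tau,y)\big[W_N(S,\tau)+W_N(S',\tau)\big]\,d\tau,\tag{7}$$

where

$$W_N(S,\tau)=\sum_{\ell\in\mathbb Z}(-1)^\ell\binom N{\lceil N/2\rceil+\ell}V_S(2\ell+\tau).$$

The sums over $N$ and $\ell$ can be interchanged because only finitely many $\ell$ contribute.

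The binomial coefficient counts the vectors $x'\in\{-1,1\}^N$ with $\lceil N/2\rceil+\ell$ negative coordinates. For these, $\sum_ix'_i+\eta=-2\ell$, where $\eta\in\{0,1\}$ is the parity of $N$. Thus

$$2^mW_N(S,\tau)=\sum_{(x,x')\in U}\varepsilon(-1)^{\lceil N/2\rceil}\chi(x)\chi(x'),\qquad U=\Big\{(x,x'):S(x)+\sum_ix'_i+\eta>\tau\Big\}.\tag{8}$$

The set $U$ is closed under increasing coordinates. With $M=m+N$, Lemma 2.2 gives $2^m|W_N(S,\tau)|\le\beta_M$, and the same holds for $S'$.

For $S=S^*$ this bound is attained with the positive sign, simultaneously for all $N$ and $\tau$. Indeed, if $(x,x')$ has $j$ positive coordinates, then

$$S^*-2\ell=S^*+\sum_ix_i'+\eta=2\big(j-\lceil M/2\rceil\big)+1.$$

So $U$ is given by $j\ge\lceil M/2\rceil$. By (5), the summand in (8) equals $(-1)^{(S^*-1)/2-\ell}=(-1)^{j-\lceil M/2\rceil}$. The first identity of (3) yields $2^mW_N(S^*,\tau)=\beta_M$.

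All weights in (7) are positive, so $|J(S)|\le J(S^*)$. □

**Corollary 2.5** *Let $m\ge3$ be odd, $\sum_i|a_i|=m$ and $T_m=-\varepsilon\,\mathsf E[\chi S^*\ln|S^*|]$. Then $T_m>0$ and*

$$\big|\mathsf E[\chi S\ln|S|]\big|\le T_m,$$

*with equality if and only if $t=0$ and $|a_1|=\dots=|a_m|=1$.*

*Proof.* For real $v$ and $Y\to\infty$,

$$\int_0^Y\arctan(v/y)\,dy=v(1+\ln Y)-v\ln|v|+o(1).$$

Since $m\ge3$, one has $\mathsf E[\chi S]=0$. Therefore

$$\int_0^\infty\mathsf E[\chi\arctan(S/y)]\,dy=-\mathsf E[\chi S\ln|S|],\tag{9}$$

where the integrand is bounded and is $O(y^{-3})$ at infinity. Now integrate Theorem 2.4 over $y$. Strictness of the inequality for $t\ne0$ shows that $T_m>0$. □

## 3. Proof of Theorem 1.1

A function on $\{-1,1\}^n$ has vanishing $(n-2)$-dimensional marginals if and only if it is orthogonal to all multilinear monomials of degree at most $n-2$. Hence $\mathscr N$ consists of the nonzero functions

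$$u(x)=x_1\cdots x_n\,(a_0+a_1x_1+\dots+a_nx_n).$$

If $n$ is odd, put $t=a_0$, so that $u=\chi S$. If $n$ is even, put $t=0$ and $a_m=a_0$. Then $\chi S$ is invariant under $x\mapsto-x$ on $\{-1,1\}^m$, and $u$ is identified with it through the restriction to $x_m=1$. In both cases (2) becomes

$$\overline D(u)=\frac{2\,\mathsf E[\chi S\ln|S|]}{\mathsf E|S|}.\tag{10}$$

If $a_1=\dots=a_m=0$, then $\overline D(u)=0$. Otherwise multiply $u$ by a positive number so that $\sum_{i=1}^m|a_i|=m$, and choose signs $\sigma_i$ with $a_i=\sigma_i|a_i|$. The function $w=\operatorname{sgn}\sum_i\sigma_ix_i$ satisfies $\mathsf Ew=0$ and, by symmetry, $\mathsf E[\sigma_ix_iw]=\mathsf E|S^*|/m$. Consequently

$$\mathsf E|S|\ge\mathsf E[Sw]=\mathsf E|S^*|.$$

By (10) and Corollary 2.5,

$$|\overline D(u)|\le\frac{2T_m}{\mathsf E|S^*|},\tag{11}$$

with equality if and only if $t=0$ and $a_i=\sigma_i$ for all $i$.

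Let $u^*=-\varepsilon\chi S^*$. By (5),

$$u^*=(-1)^{(|S^*|+1)/2}\,|S^*|.$$

Thus $T_m=\mathsf E[u^*\ln|u^*|]$, while $\mathsf E|S^*|=2^{1-m}m\beta_m$ by (3). Grouping the points by the value $r=|S^*|$ shows that the right side of (11) equals $\overline D(u^*)=\Delta_m$. On $X$ one has $S^*=s$, so the normalized positive part of $u^*$ is $P^*$. Lemma 2.1(b) now gives (i) and (ii).

The cases of equality in (11) are the functions $\pm u^*(\sigma_1x_1,\dots,\sigma_mx_m)$. Since $\overline D(-u)=-\overline D(u)$, exactly those with the plus sign maximize $\overline D$. Two sign vectors give the same function if and only if they are equal or opposite. So there are $2^{m-1}$ such functions, and one may take $\sigma_m=1$.

By Lemma 2.1(b) and the uniqueness of the projection, a maximizer $u^+$ determines $u^-$. Hence these functions give distinct maximizers. For the same reason, $u^+$ is exchangeable if and only if $u$ is symmetric in $x_1,\dots,x_n$, that is, if and only if $\sigma_1=\dots=\sigma_n$. This proves (iii).

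Finally, the formula $\arctan(v/y)=\int_0^\infty e^{-y\xi}\sin(v\xi)\,\xi^{-1}d\xi$, together with (6), (9) and Fubini's theorem, gives

$$T_m=\int_0^\infty\frac{\sin^m\xi}{\xi^2}\,d\xi .$$

By Laplace's method, $\sqrt m$ times the integral over $[\pi j,\pi(j+1)]$ tends to

$$(-1)^j\frac{4\sqrt{2\pi}}{\pi^2(2j+1)^2}.$$

For $j\ge1$ it is $O(j^{-2})$ uniformly in $m$. By dominated convergence, $T_m\sim4C\pi^{-2}\sqrt{2\pi/m}$. As $\mathsf E|S^*|\sim\sqrt{2m/\pi}$, it follows that $\Delta_m\sim8C/(\pi m)$. The expansion $\ln(1+e^\Delta)=\ln2+\Delta/2+O(\Delta^2)$ gives (iv). □

## 4. Proof of Theorem 1.3

The divergence of exchangeable pm's is bounded from above and then compared with that of orthogonal arrays.

**Lemma 4.1** *Every exchangeable pm $P$ on $\{-1,1\}^5$ satisfies $D(P\|\mathscr F_{5,2,2})<\ln4$.*

*Proof.* The projection of $P$ is exchangeable by its uniqueness [9, Theorem 2.5]. By Lemma 2.1(a), it suffices to show that $\overline D(u)<\ln3$ for every symmetric $u\in\mathscr N$.

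Let $p^\pm$ be the law under $u^\pm$ of the number $z$ of positive coordinates. These laws have disjoint supports in $\{0,\dots,5\}$ and the same first two moments. The entropy $H(u^\pm)$ is $H(p^\pm)$ plus the mean of $\ln\binom5z$. The difference $\ln\binom5z-\frac{\ln10}6z(5-z)$ takes only the values $0$ and $\ln5-\frac23\ln10\in(0,0.075)$. Therefore

$$\overline D(u)\le H(p^-)-H(p^+)+0.075 .$$

The law $p^+$ is not a Dirac measure, for then equality of the moments would force $p^-=p^+$. So $p^-$ has at most four atoms. Let the largest atom of $p^+$ be at $z_0$ and have mass $1-\delta$.

If $\delta\ge1/8$, then $H(p^-)-H(p^+)\le\ln4-h(1/8)<1.01$.

Let $\delta<1/8$. If $z_0$ were $0$ or $5$, the affine function $|z-z_0|$ would have mean at least $1$ under $p^-$ and at most $5\delta<1$ under $p^+$. Hence $1\le z_0\le4$, and the common mean of $(z-z_0)^2$ is at most $16\delta$. Gibbs' inequality gives

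$$H(p^-)\le\frac{16\delta}3+\ln\sum_{z:\,p^-(z)>0}e^{-(z-z_0)^2/3}\le\frac{16\delta}3+\ln\big(2e^{-1/3}+2e^{-4/3}\big)<\frac{16\delta}3+\ln2 .$$

Thus $H(p^-)-H(p^+)\le\ln2+16\delta/3-h(\delta)$. The right side is convex in $\delta$ and is below $1$ at both $\delta=0$ and $\delta=1/8$.

In both cases $\overline D(u)<1.085<\ln3$. □

**Lemma 4.2** *Let $P$ be an exchangeable pm on $A^n$, let $2\le r<n$, and let $P_r$ be the marginal of the first $r$ coordinates. Then*

$$D(P\|\mathscr F_{n,d,2})\le D(P_r\|\mathscr F_{r,d,2})+\ln d+(n-r-1)\ln\frac{d+1}2 .$$

*Proof.* If random variables $Y,Y'$ have the same law, then $H(Y)\ge\Pr(Y\ne Y')\ln2$. This is clear if the largest atom has mass $p\le1/2$. Otherwise $H(Y)\ge h(p)\ge2(1-p)\ln2$ and $\Pr(Y\ne Y')\le2(1-p)$.

Put $\alpha=P(x_1\ne x_2)$. Apply this inequality to $x_i,x_{i+1}$ conditionally on $x_1,\dots,x_{i-1}$, for $r<i<n$. The chain rule gives

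$$H(P)\ge H(P_r)+(n-r-1)\,\alpha\ln2 .$$

The projection $Q$ of $P$ has the same pair marginals. The chain rule and Fano's inequality for $x_i$ given $x_1$, $r<i<n$, give

$$H(Q)\le H(Q_r)+(n-r-1)\big(h(\alpha)+\alpha\ln(d-1)\big)+\ln d .$$

Subtract, and use $H(Q_r)-H(P_r)\le D(P_r\|\mathscr F_{r,d,2})$ and $h(\alpha)+\alpha\ln\frac{d-1}2\le\ln\frac{d+1}2$. □

*Proof of Theorem 1.3.* For $n=2$ the divergence vanishes identically. For $k=n-1$ and any $n$, formula (1) gives $D(\cdot\|\mathscr F)\le\ln d$, because $P$ and its projection share the marginal of $n-1$ coordinates. With $A=\mathbb Z_d$, this bound is attained at the uniform pm on $\{x:\sum_ix_i=0\}$, which is exchangeable. This settles $n=3$. The case $(n,d)=(4,2)$ is contained in Theorem 1.1.

In the remaining cases, let $K$ and $K_{\rm ex}$ be the maxima of $\exp D(\cdot\|\mathscr F_{n,d,2})$ over all pm's and over exchangeable pm's, respectively. It must be shown that $K>K_{\rm ex}$. Lemma 4.2 with $r=2$, and Lemmas 4.1 and 4.2 with $r=5$, give

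$$K_{\rm ex}\le d\Big(\frac{d+1}2\Big)^{n-3},\qquad\text{and}\qquad K_{\rm ex}<8\Big(\frac32\Big)^{n-6}\ \text{ if }d=2,\ n\ge6.\tag{12}$$

Suppose there is an orthogonal array of strength two with $R$ rows, $n$ columns and $q\le d$ symbols. A random row has entropy at most $\ln R$ and the pair marginals of the uniform pm on $q^n$ words. So $K\ge q^n/R$ by (1). The following classical arrays are used [8]:

- $R=q^\rho$ for a prime power $q$, $\rho\ge2$ and $n\le(q^\rho-1)/(q-1)$;
- $R=12$ for $q=2$ and $n\le11$;
- $R=18$ for $q=3$ and $n\le7$.

In the first family take $\rho$ minimal. Then $q^{\rho-2}\le n-2$, and $R\le2n$ if $q=2$.

*Case $d=2$, $n\ge5$.* For $n=5,6,7,8$ the arrays give $K\ge4,\ 8,\ 16,\ 64/3$, respectively. Lemma 4.1 and (12) give $K_{\rm ex}<4,\ 8,\ 12,\ 18$. For $n\ge9$ one has $4(4/3)^{n-6}\ge n$, and hence $K\ge2^n/(2n)\ge8(3/2)^{n-6}>K_{\rm ex}$.

*Case $d\ge3$, $n\ge4$.* Let $q$ be the largest prime power not exceeding $d$. Then $q\ge5d/6$. For $d\le24$ this is seen by inspection. For $q\ge25$ it holds because there is a prime between $q$ and $6q/5$ [13]. As $q=d$ for $d\le5$, it follows that $2q/(d+1)\ge10/7$. By (12), it is enough to have

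$$\frac qd\Big(\frac{2q}{d+1}\Big)^{n-3}>q^{\rho-2}.\tag{13}$$

The left side is at least $\frac56(10/7)^{n-3}$. This exceeds $1$ for $n\ge4$ and exceeds $n-2$ for $n\ge9$. So (13) holds unless $q+2\le n\le8$, in which case $d\le6$ and $\rho=3$.

For $d=3,4,5$, condition (13) then reads $(2d/(d+1))^{n-3}>d$. It holds from $n=6,6,7$ on, respectively. This leaves $(n,d)=(5,3)$, $(7,6)$ and $(8,6)$.

For $(5,3)$, the array with $18$ rows gives $K\ge13.5>12\ge K_{\rm ex}$. For the other two, take the array with $49$ rows and $7$ symbols, and identify two symbols. The coordinates of a random row remain pairwise independent, each with entropy $\ln7-\frac27\ln2>\ln5$. Comparison with the product of the marginals gives $K>5^n/49>6(7/2)^{n-3}\ge K_{\rm ex}$ for $n=7,8$. □

*Proof of Corollary 1.4.* The case $j=1$ was treated at the start of the preceding proof, and $d=j=2$ is Theorem 1.1. In all other cases apply Theorem 1.3 with $n=j+2$. □

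## 5. Examples

Table 1 lists instances of Theorem 1.1. The exchangeable maximizer $P^*$ is described by the law of the number $z$ of positive coordinates, and $\delta_z$ is the Dirac measure. The row $n=3$ appears in [9, Table 1], and the row $n=4$ is the case solved in [14].

TABLE 1. Maximizers for $\mathscr F_{n,2,n-2}$

| $n$ | law of $z$ under $P^*$ | $\Delta_m$ | maximum | number of maximizers |
|---|---|---|---|---|
| 3 | $\frac12(\delta_0+\delta_3)$ | $\ln3$ | 1.386 | 4 |
| 4 | $\frac15(\delta_0+4\delta_3)$ | $\ln3-\frac13\ln5$ | 1.013 | 16 |
| 5 | $\frac12(\delta_1+\delta_4)$ | $\ln3-\frac13\ln5$ | 1.013 | 16 |
| 6 | $\frac1{70}(18\delta_1+45\delta_4+7\delta_6)$ | $\frac9{10}\ln3-\frac12\ln5+\frac1{10}\ln7$ | 0.900 | 64 |
| 7 | $\frac1{20}(\delta_0+9\delta_2+9\delta_5+\delta_7)$ | $\frac9{10}\ln3-\frac12\ln5+\frac1{10}\ln7$ | 0.900 | 64 |
| 8 | $\frac1{45}(\delta_0+12\delta_2+24\delta_5+8\delta_7)$ | $\frac{26}{35}\ln3-\frac47\ln5+\frac15\ln7$ | 0.846 | 256 |

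## 6. Discussion

By Theorem 1.1, the reduction to frequencies in [9, Corollary 2.6] loses nothing for binary models of order $n-2$. In particular, $\ln(1+e^{\Delta_m})$ is also the maximal divergence from the family of pm's on $\{0,\dots,n\}$ proportional to $\binom nze^{f(z)}$, where $f$ is a polynomial of degree at most $n-2$. By Theorem 1.3, the same reduction fails for pair interactions of five binary or four ternary variables.

Corollary 2.5 contains the inequality

$$\Big|\int_0^\infty\prod_{i=1}^m\sin(a_i\xi)\,\frac{d\xi}{\xi^2}\Big|\le\frac{|a_1|+\dots+|a_m|}m\int_0^\infty\frac{\sin^m\xi}{\xi^2}\,d\xi,\qquad m\ge3\text{ odd}.$$

For even $m$ this follows from Hölder's inequality. For odd $m$, Hölder's inequality ignores the cancellation between the arches of the sine and asymptotically loses the factor $\pi^2/(8C)\approx1.35$. Lemma 2.3 accounts for that cancellation exactly.

The results above do not classify all individual triples $(n,d,k)$. In particular, they leave open whether $\mathscr F_{n,2,n-j}$ has an exchangeable maximizer for fixed $j\ge3$ and all sufficiently large $n$.
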